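# Fractional Instances Can Force Polynomially Many Re-evaluations of a Node in Incremental Decision Tree Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalles and Morris speed up incremental induction by leaving a node unexamined until enough instances have reached it. They expect missing values to need no essential change. We show that this fails for two-class information-gain trees when missing values are handled by the fractional instances of C4.5. With $N$ complete instances, a node whose ancestors keep their tests can switch between clearly preferred attributes only $O(\log N)$ times. With any positive missing rate $\mu$, an adversarial stream can force polynomially many switches, although no new instance reaches the node. As $\mu\to0$, the worst-case exponent is $(\ln L-\ln\ln L+O(1))/L$, where $L=\ln(1/\mu)$. The upper bound is proved for nodes of weight at least $1/\mu$ whose ancestors keep their tests and each divert a fixed fraction of their weight.

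**Keywords:** Incremental algorithm, decision tree induction, missing values, lower bound

## 1. Introduction

A decision tree sends a training instance along one path, provided that the instance has a value for every attribute tested. When a value is missing, C4.5 divides the instance among the branches, in the proportions observed among the instances whose value is known (Quinlan, 1989; Quinlan, 1993). These proportions are computed from weights that may themselves be fractional.

Incremental algorithms such as ID5R (Utgoff, 1989) and ITI (Utgoff, 1994) revise the tree as instances arrive. Kalles and Morris (1996) avoid many attribute evaluations by attaching a countdown to each node. Its length depends on the lead of the selected attribute, and it decreases when an instance reaches the node. They leave missing values to future work, expecting "mainly implementation issues rather than a fundamental re-thinking of the analysis".

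The strongest guarantees of this kind known to us are those of Bressan, Damay and Sozio (2023) and Bressan and Sozio (2024). They maintain nearly optimal tests in time polylogarithmic in the number of instances. Their premise is again that a node is safe until it has received a certain fraction of new instances, and their model sends each instance down one branch. Hara and Yoshida (2023) study the sensitivity of tree learners to the removal of instances, and Josse et al. (2019) study the statistical effect of missing values. We know of no earlier bound on how an insertion propagates through fractional weights.

This paper determines how far postponement can be carried in the presence of such weights. Consider a node of weight $W$ in a tree built on $N$ instances, and suppose that its ancestors keep their tests. We count the changes of its best attribute from one clear winner to another.

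- Without missing values there are $O(\log(N/W))$ changes. With any missing rate $\mu>0$ there can be $\Omega((N/W)^{\gamma})$, where $\gamma=\gamma(\mu)>0$, even if every new instance is complete and stops within two levels of the root (Theorem 1). The bound concerns the tree itself, so it applies to every algorithm that maintains the tree.
- For small $\mu$, a different countdown gives an upper bound of $O((N/W)^g)$, provided that $W\ge1/\mu$ and each ancestor diverts a fixed fraction of its weight (Theorem 2). Both $\gamma$ and $g$ equal $(\ln L-\ln\ln L+O(1))/L$.
- At every missing rate, the weighted average number of changes over a level of the tree is polylogarithmic, as long as the tests above that level stay fixed (Theorem 3).

## 2. Overview of the problem

There are two classes and the attributes are nominal. We write $\log$ for the logarithm of base 2 and $H$ for the binary entropy function.

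Fix a path $v_0,\dots,v_h=v$ from the root, together with its tests. The test at $v_j$ divides the possible instances into three sets:

- $K_j$, whose value is known and leads to $v_{j+1}$;
- $D_j$, whose value is known and leads elsewhere;
- $M_j$, whose value is missing.

Let $\omega_0$ count the training instances. The weights further down are defined by

$$\rho_j=\frac{\omega_j(K_j)}{\omega_j(K_j\cup D_j)},\qquad 
\omega_{j+1}=\begin{cases}\omega_j&\text{on }K_j,\\ 0&\text{on }D_j,\\ \rho_j\,\omega_j&\text{on }M_j.\end{cases}\tag{1}$$

Let $W_j$ be the total weight at $v_j$, assumed positive, and let $P_j=\omega_j/W_j$. Then $W_{j+1}=\rho_jW_j$ and

$$P_{j+1}=P_j/\rho_j\ \text{ on }K_j,\qquad P_{j+1}=0\ \text{ on }D_j,\qquad P_{j+1}=P_j\ \text{ on }M_j.\tag{2}$$

The *missing rate* at $v_j$ is $P_j(M_j)$. An instance *reaches* a node if it has positive weight there.

As in C4.5, the gain of an attribute $F$ is its information gain among the instances with a known value, multiplied by the fraction of the weight that they carry. Equivalently,

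$$gain(F)=E(Z_F)-E(F).\tag{3}$$

Here $E$ is the conditional entropy of the class given a partition into buckets. The partition $Z_F$ separates known from missing values, and in $E(F)$ the missing values form one extra bucket. A node selects the attribute of largest gain, if that gain is positive. Its *margin* is the lead of this attribute over the second best.

Fix $0<\Delta\le1$. A *$\Delta$-reversal* at $v$ is a stretch of the stream that starts with one attribute selected with margin at least $\Delta$, and ends with another attribute selected with margin at least $\Delta$. We always count non-overlapping reversals. Each forces a change of test, even in an algorithm that tolerates any loss of gain smaller than $\Delta$.

Let $d(P,Q)=\sum_y(P(y)-Q(y))_+$ be the total variation distance. Let $\delta(\Delta)\in(0,1/2)$ solve $4(\delta+H(\delta))=\Delta$, and put $\delta(0)=0$. The first lemma is a standard continuity estimate (compare Winter, 2016).

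**LEMMA 1.** *If $d(P,Q)\le\delta\le1/2$, the gains of an attribute under $P$ and $Q$ differ by at most $2(\delta+H(\delta))$. Hence an attribute with margin $\Delta$ remains selected while the distribution moves by less than $\delta(\Delta)$.*

**Proof:** Fix a partition. For a measure $S$ with class weights $p_i,n_i$ in bucket $i$, put $\varepsilon(S)=\sum_i(p_i+n_i)H(p_i/(p_i+n_i))$. This is nondecreasing in every weight.

Take $S=\min(P,Q)$. Revealing whether an instance of $P$ came from $S$ or from $P-S$ lowers the conditional entropy by at most $H(\delta)$. Therefore

$$\varepsilon(S)\le\varepsilon(P)\le\varepsilon(S)+\varepsilon(P-S)+H(\delta)\le\varepsilon(S)+\delta+H(\delta).$$

The same holds for $Q$. Apply this to both terms of (3). ∎

Suppose that no value is missing. If $a$ new instances reach a node of weight $W$, its distribution moves by at most $a/(W+a)$. Each reversal therefore multiplies the weight by at least $1/(1-\delta(\Delta))$, and there are at most $\ln(N/W)/\delta(\Delta)$ reversals. This is the principle behind the countdown.

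One part of the principle survives with fractional instances.

**LEMMA 2.** *For any missing rates, adding instances of total multiplicity $a$, not necessarily an integer, moves $P_j$ by at most $a/W_j$. Here $W_j$ is the weight before the addition.*

**Proof:** Let $S_i$ and $S'_i$ be the old and new distributions at $v_i$, named so that their ratios satisfy $\rho\ge\rho'$. By (2), the inequality $S_{i+1}-S'_{i+1}\le(S_i-S'_i)_+/\rho$ holds on each of $K_i$, $D_i$ and $M_i$. So the distance grows by a factor of at most $1/\rho\le1/\rho_i$, where $\rho_i$ is the old ratio. At the root the distance is at most $a/W_0$, and $\prod_{i<j}\rho_i=W_j/W_0$. ∎

A countdown of length $\delta(\Delta)W_h$ is therefore safe if *every* arrival decreases it, wherever the arrival goes. That permits order $N/W$ evaluations instead of $\log(N/W)$. The question is how much of this loss is real.

## 3. Description and theoretical analysis of the construction

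The construction amplifies a small change in $\rho_0$. A group of instances that is missing at $k$ tests has its weight multiplied by $k$ ratios. If all these ratios are slightly disturbed in the same direction, the disturbances add up. The group is tiny when this happens, so the missing rate is low. After $T$ more levels it forms a constant fraction of the node, and disturbs the $k$ ratios used by the next group.

Take an integer $k\ge16$, an even $T\ge12$, an odd $\ell\ge3$, and a positive multiple $W$ of $3\cdot2^{20}$. Put

$$B=2k+T,\quad h=\ell B,\quad R=2^h,\quad N_j=2^{h-j}W,\quad \xi=2^{-12},\quad f=2^{-6}.$$

The levels $0,\dots,h-1$ are divided into blocks $b=0,\dots,\ell-1$ of length $B$. The *reading levels* of block $b$ are $bB+2i$ for $0\le i<k$. All are even.

Each instance has a *rank* in $\{0,\dots,h\}$. For $j<h$, attribute $A_j$, when it is known, equals 1 if the rank is at most $j$ and 0 otherwise. The path tests $A_0,\dots,A_{h-1}$ in turn and follows the value 0. An instance of rank below $h$ is positive if its rank is even and negative otherwise.

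Table 1 lists the instances. In it, $\eta_j=2^{-i}|G_{b+1}|$ if $j=bB+2i$ is a reading level of block $b$, and $\eta_j=0$ at all other levels. There are two more attributes, which are never missing: $F$ indicates membership of $G_\ell$, and $F'$ indicates membership of $U$.

*Table 1.* The initial training set.

| Set | Rank | Number of instances | Missing attributes |
|---|---|---|---|
| $G_b$, $1\le b<\ell$ | each reading level $j$ of block $b$ | $2^kN_j/4$ | $A_i$, for all reading levels $i$ of block $b-1$ |
| $G_\ell$ | $h$ | $2^kfW$, positive | $A_i$, for all reading levels $i$ of block $\ell-1$ |
| $U$ | $h$ | $(1-\xi/4)fW$, positive | none |
| Remainder | $h$ | $2W/3-(2-\xi/4)fW$ positive, $W/3$ negative | none |
| Fillers | each reading level $j$ of a block $b\ge1$ | $(N_j-\eta_j)/2-N_j/4$ | none |
| Fillers | each other $j<h$ | $(N_j-\eta_j)/2$ | none |

The *nominal weight* of an initial instance at level $j$ is the weight it would have at $v_j$ if every ratio were $1/2$. A group is *pending* at level $j$ if it is missing some $A_i$ with $i\ge j$.

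**LEMMA 3.** *The pending groups at level $j$ have nominal weight at most $2^{-T}N_j$. All numbers in Table 1 are nonnegative integers, and in the initial set $\rho_j=1/2$ and $W_j=N_j$.*

**Proof:** We have

$$|G_b|\le2^kN_{bB}/3=2^{-k-T}N_{(b-1)B}/3.$$

The groups with $(b-1)B\ge j$ therefore contribute at most $2^{1-k-T}N_j/3$. At most one other group is pending, and for it $j=(b-1)B+i$ with $0<i<2k$. It has been halved $\lceil i/2\rceil$ times, so it contributes at most $2^{\lfloor i/2\rfloor-k-T}N_j/3$. This proves the first claim.

The nominal weight of $M_j$ at level $j$ is $\eta_j$, so $\eta_j\le2^{-T}N_j$ and the entries of the table are nonnegative. They are integers by the choice of $W$.

The nominal weight of rank $j$ at level $j$ is $(N_j-\eta_j)/2$, and the nominal total at level $h$ is $W$. By backward induction, the nominal total at level $j$ is

$$N_{j+1}+(N_j-\eta_j)/2+\eta_j/2=N_j.$$

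Thus exactly half of the known nominal weight leaves the path at each level. By forward induction, the actual weights are the nominal ones. ∎

Now add $a_0$ complete instances of rank 0 and $a_1$ of rank 1, all with $F=F'=0$. Define $x_b>-1$ by

$$1+x_b=\prod_j2\rho_j,$$

where $j$ runs over the reading levels of block $b-1$. After these levels, the weight of each member of $G_b$ is $1+x_b$ times its nominal weight.

In block 0, every instance that is known at a reading level has weight 1, and the new instances have left before level 2. So only $\rho_0$ contributes to $x_1$, and

$$x_1=-\frac{a_0-a_1}{N_0-\eta_0+a_0+a_1}.\tag{4}$$

**LEMMA 4.** *For $1\le b<\ell$, the number $x_{b+1}$ is a strictly decreasing function of $x_b$ alone, and it vanishes at $x_b=0$. The factors $2\rho_j$ that form it all lie on the same side of 1. If $|x_{b+1}|\le\xi$, then $|x_b|\le8|x_{b+1}|/k$.*

**Proof:** Let $j$ be a reading level of block $b$, and write $x=x_b$. At this level $G_{b+1}$ is missing, the groups before $G_b$ have left, and the groups after $G_{b+1}$ still have weight 1 per instance. Among the known instances, only those of $G_b$ deviate from their nominal weight.

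Measure weights in units of $N_j$. The known nominal weight is $\kappa=1-\eta_j/N_j\in[1/2,1]$. The members of $G_b$ of rank $j$ have nominal weight $1/4$, and those of higher rank have some nominal weight $\sigma\le1/12$. Hence

$$2\rho_j=\frac{\kappa+2\sigma x}{\kappa+(1/4+\sigma)x}=1-\frac{(1/4-\sigma)\,x}{\kappa+(1/4+\sigma)x}.\tag{5}$$

For $x>-1$ this is positive and strictly decreasing, and it equals 1 at $x=0$. The first two claims follow.

If $x\le0$, then (5) gives $2\rho_j\ge1+|x|/6$, so $x_{b+1}\ge k|x|/6$.

If $x\ge0$, then (5) gives $2\rho_j\le1-\min(x,1/2)/7$. Therefore

$$\tfrac k7\min(x,\tfrac12)\le-\ln(1-|x_{b+1}|)\le\tfrac87|x_{b+1}|.$$

Since $8\xi/k<1/2$, the minimum equals $x$. ∎

So far the tests have been imposed. The next lemma shows that greedy induction chooses them.

**LEMMA 5.** *Suppose that $a_0+a_1\le\xi N_0/2$ and $|x_\ell|\le\xi$. Then each $v_j$ with $j<h$ selects $A_j$ with margin at least $1/4$. Its missing rate is at most $2^{1-T}$, and $\rho_j\le2/3$.*

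**Proof:** By Lemma 4, $|x_b|\le\xi$ for all $b$. Each initial instance therefore has between $1-\xi$ and $1+\xi$ times its nominal weight, at every level. The new instances add at most $\xi N_j$ at levels 0 and 1, and nothing below. So

$$(1-\xi)N_j\le W_j\le(1+2\xi)N_j,$$

which gives $\rho_j\le2/3$. By Lemma 3, every $A_i$ with $i\ge j$ is missing on at most a fraction $2^{1-T}$ of the weight at $v_j$.

Define an ideal distribution $\pi_j$ of rank, class, $F$ and $F'$. It gives probability $N_r/(2N_j)$ to each rank $r$ with $j\le r<h$. It gives probability $W/N_j$ to rank $h$, with the nominal composition of $v$.

Weights do not increase along the path, and rank $r<h$ has nominal weight $(N_r-\eta_r)/2$ at level $r$. So the nominal weights at level $j$ dominate $(1-2^{-T})N_j\pi_j$. It follows that the actual distribution of these variables is within $2^{-T}+3\xi$ of $\pi_j$.

Allowing for the missing values, the joint distribution of the class and any one of $A_j,\dots,A_{h-1},F,F'$ is within $3\cdot2^{-T}+3\xi<0.002$ of its ideal version. By Lemma 1, each of these gains is within $0.05$ of its ideal value. The attributes $A_i$ with $i<j$ have gain 0.

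Under $\pi_j$, the class that goes with the parity of $j$ has probability $2/3$, by backward induction from the even level $h$. The ideal gain of $A_j$ is therefore $H(1/3)/2>0.459$.

Consider a binary attribute with a branch of probability $q$, in which the class probability differs from its overall value by $\theta$. Bounding relative entropy by the $\chi^2$ divergence, its gain is at most

$$\frac{9q\theta^2}{2(1-q)}\log e.\tag{6}$$

The branch $A_{j+i-1}=0$ has $q=2^{-i}$, with $\theta=0$ for even $i$ and $\theta=1/3$ for odd $i$. The attributes $F$ and $F'$ have $q\le1/64$ and $\theta\le2/3$. By (6), every competitor of $A_j$ has ideal gain at most $(\log e)/14<0.104$. The margin is at least $0.459-0.104-0.1>1/4$. ∎

**LEMMA 6.** *If $x_\ell=0$, then $v$ selects $F$. If $-\xi\le x_\ell\le-\xi/2$, it selects $F'$. In both cases the margin is at least $2^{-21}$.*

**Proof:** The weight of $v$ is $(1+fx_\ell)W\le W$, and its positive fraction $p$ is at most $2/3$. All the $A_j$ have gain 0 at $v$.

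Each of $F$ and $F'$ isolates a set of positive instances. The gain of isolating such a set of probability $q$ has derivative

$$\log\frac{1-q}{p-q}\ge\log\frac1p>\frac12.$$

The two sets weigh $(1+x_\ell)fW$ and $(1-\xi/4)fW$. In either case these weights differ, in the required direction, by at least $\xi fW/4=2^{-20}W$. ∎

We can now describe the stream and count its reversals.

**THEOREM 1.** *For every $\mu\in(0,1)$ there are $k$ and $\gamma>0$ with the following property. For arbitrarily large $R$, and every positive multiple $W$ of $3\cdot2^{20}$, there are a two-class training set of $N_0=RW$ instances with $\log R+2$ binary attributes, a stream of fewer than $N_0$ complete instances, and a node $v$ of the greedy tree, such that:*

1. *Throughout the stream, every ancestor of $v$ keeps its test with margin at least $1/4$, has missing rate at most $\mu$, and has $\rho_j\le2/3$.*
2. *The weight of $v$ stays between $W/2$ and $W$. Every new instance ends in a leaf of depth at most 2, and none reaches $v$.*
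3. *The node $v$ undergoes at least $(2/k)R^\gamma-2$ reversals with $\Delta=2^{-21}$. Each takes at most $kN_0R^{-\gamma}$ instances.*

*As $\mu\to0$, with $L=\ln(1/\mu)$,*

$$\gamma=\frac{\ln L-\ln\ln L+O(1)}{L}.$$

**Proof:** Let $T$ be the least even integer that is at least $\max(12,\,1+\log(1/\mu))$. Put

$$k=\max(16,\lceil T/\ln T\rceil),\qquad\gamma=\frac{\log(k/8)}{2k+T}.\tag{7}$$

Then $\ln(k/8)=\ln L-\ln\ln L+O(1)$ and $(2k+T)\ln2=L(1+O(1/\ln L))$. This gives the stated form of $\gamma$.

The stream proceeds in rounds. Each round starts with $a_0=a_1$, so that $x_\ell=0$. It adds instances of rank 0 until $x_\ell\le-\xi/2$, and then instances of rank 1 until $a_0=a_1$ again. The stream stops after $\xi N_0/2$ instances in all.

Since $\ell$ is odd, $x_\ell$ is an increasing function of $x_1$. By (4), it falls during the first half of a round and rises to 0 during the second.

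We claim that it never falls below $-\xi$. The probability of $G_\ell$ at $v$ is $f(1+x_\ell)/(1+fx_\ell)$, whose derivative is at least $f/2$ on $(-1,0]$. By Lemma 2, one instance changes this probability by at most $2/W$. It therefore changes $x_\ell$ by at most $4/(fW)<\xi/2$, which proves the claim.

Lemma 5 now gives the first assertion. The branches that leave the path at levels 0 and 1 are pure, because $G_1$ is positive, and this gives the second.

Put $\Lambda=(k/8)^{\ell-1}=(8/k)R^\gamma$. By Lemma 4, $|x_1|\le\xi/\Lambda$ at all times. By (4), $a_0-a_1\le2\xi N_0/\Lambda$. So half a round takes at most $2\xi N_0/\Lambda\le kN_0R^{-\gamma}$ instances, and at least $\Lambda/8-1$ rounds are completed. By Lemma 6, each completed round contains two reversals. ∎

If $W$ is held fixed, the number of reversals is $\Omega(N_0^\gamma)$, at a single node whose depth is logarithmic in $N_0$.

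## 4. Verification of tightness

We now show that no other training set or stream does essentially better. The new instances may have missing values and may go anywhere. Fix $0<\beta<1$ and $0<g\le1/2$ with

$$(2\mu)^g\le g\beta/48.\tag{8}$$

The assumptions are as follows.

**(A)** The tests above $v$ stay fixed. Initially and after every arrival, $P_j(M_j)\le\mu$ and $\rho_j\le1-\beta$ for all $j<h$, and $W_h\ge W\ge1/\mu$.

The countdown for complete data measures the growth of $W_h$. We measure instead the growth of

$$\Phi=\frac1g\sum_{j=0}^hW_j^{\,g}.\tag{9}$$

**LEMMA 7.** *Assume (8) and (A). Let one instance $z$ arrive, changing $P_h$ to $P_h^+$ and $\Phi$ to $\Phi^+$. Let $v_u$ be the last node of the path that $z$ reaches. Then, with the weights taken before the arrival,*

$$d(P_h,P_h^+)\le\frac{5(\Phi^+-\Phi)}{W_h^{\,g}}\qquad\text{and}\qquad d(P_h,P_h^+)\le\frac{12}{\beta W_u}\left(\frac{W_u}{W_h}\right)^{g}.\tag{10}$$

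**Proof:** Add $z$ with multiplicity $s$, increasing from 0 to 1. A dot denotes the derivative in $s$. Until the last paragraph, all quantities are taken at the current $s$.

From (8), $2\mu\le\beta/96$. By Lemma 2, each $P_j$ moves by at most $1/W\le\mu$. Hence, for all $s$,

$$P_j(M_j)\le2\mu,\qquad 1-\rho_j\ge P_j(D_j)\ge\beta(1-\mu)-\mu\ge\beta/2.$$

The weights $W_j$ thus decrease geometrically. We shall sum their powers by means of

$$\sum_{i\ge0}(1-\beta/2)^{\alpha i}\le\frac2{\alpha\beta}\qquad(0<\alpha\le1).\tag{11}$$

Let $w_j\le1$ be the weight at $v_j$ of one copy of $z$, and let $\lambda_i=\dot\rho_i/\rho_i$. Differentiating (1), for each instance $y$,

$$\dot\omega_j(y)=w_j\,\mathbf 1[y=z]+\omega_j(y)\sum_{i<j:\ y\in M_i}\lambda_i.$$

Put $I_j=\sum_{i<j}|\lambda_i|\,\omega_j(M_i)$ and $e_j=w_j+I_j$. Then

$$\|\dot\omega_j\|_1\le e_j,\qquad\dot W_j\ge w_j-I_j.\tag{12}$$

Separate the direct effect of $z$ from its effect through the ratios, by setting

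$$X=\sum_{j=0}^hW_j^{g-1}w_j,\qquad J=\sum_{j=0}^hW_j^{g-1}I_j.$$

We show that $J\le X/2$.

First, $\rho_i=\omega_{i+1}(K_i)/\omega_i(K_i\cup D_i)$. The numerator is at least $W_{i+1}/2$ and the denominator is at least $W_i/2$. So $|\lambda_i|\le2e_{i+1}/W_{i+1}+2e_i/W_i$, and

$$\sum_{i<h}|\lambda_i|\,W_{i+1}^{\,g}\le4(X+J).\tag{13}$$

Next, fix $i$ and let $\tau=2\mu W_{i+1}$. For $j>i$ we have $\omega_j(M_i)\le\omega_{i+1}(M_i)\le\tau$, and also $\omega_j(M_i)\le W_j$. By (11),

$$\sum_{j>i}W_j^{g-1}\omega_j(M_i)\le\sum_{W_j\le\tau}W_j^{\,g}+\tau\sum_{W_j>\tau}W_j^{g-1}\le\frac{2\tau^g}{g\beta}+\frac{2\tau^g}{(1-g)\beta}\le\frac{4\tau^g}{g\beta}.\tag{14}$$

Multiply (14) by $|\lambda_i|$, sum over $i$, and use (13) and (8). This gives

$$J\le\frac{16(2\mu)^g}{g\beta}(X+J)\le\frac{X+J}3,$$

so $J\le X/2$.

By (12), $\dot\Phi\ge X-J\ge(X+J)/3$. Since $w_j=0$ for $j>u$, (11) gives $X\le4W_u^{g-1}/\beta$. Therefore

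$$\tfrac12\|\dot P_h\|_1\le\frac{e_h}{W_h}\le\frac{X+J}{W_h^{\,g}}\le\frac1{W_h^{\,g}}\min\left(3\dot\Phi,\ \frac6\beta W_u^{g-1}\right).\tag{15}$$

As $W_u\ge W_h$, (15) implies $|\dot W_h|\le e_h\le6/\beta$. The same argument, applied to a shortened path, gives $|\dot W_j|\le6/\beta$ for every $j$. Since $W\ge1/\mu\ge192/\beta$, each weight stays above half of its value at $s=0$. Integrating (15), and using $3\cdot2^g<5$, gives (10). ∎

The second inequality in (10) says what a distant instance is worth. One that leaves the path at $v_u$ counts as at most $O((W_h/W_u)^{1-g})$ instances at $v$. The first inequality gives the method of Table 2. Its counter $a$ is initialized, as in the last line, when the test at $v$ is first selected.

*Table 2.* A countdown for fractional instances.

**algorithm** *postpone*
Input: a node $v$ satisfying (A), a training instance.
Output: a best test for $v$.

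```
record W_h and Φ
add the instance and recompute the weights along the path
decrease a by 5 · (increase of Φ) / (recorded W_h)^g
if a ≤ 0
    select the best attribute at v and set a to δ(its margin)
```

**THEOREM 2.** *Assume (8) and (A), and let $N$ be the final number of instances. The method of Table 2 always holds a best attribute at $v$. At most*

$$\frac{5}{g^2\beta\,\delta(\Delta)}\left(\frac NW\right)^{g}\tag{16}$$

*countdowns that start with margin at least $\Delta$ run out. The number of $\Delta$-reversals obeys the same bound. For fixed $\beta$ and sufficiently small $\mu$, one may take*

$$g=\frac{\ln L-\ln\ln L+\ln(48/\beta)+1}{L}.\tag{17}$$

**Proof:** By Lemma 7, each decrement of $a$ bounds the distance moved by $P_h$ in that step. Correctness follows from Lemma 1.

The decrements are nonnegative, and their sum is at most $5/W^g$ times the final value of $\Phi$. That value is at most $N^g/(g^2\beta)$, because $W_j\le(1-\beta)^jN$. Each of the countdowns in question, and each reversal, uses at least $\delta(\Delta)$ of this sum. This proves (16).

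Condition (8) reads $g(L-\ln2)\ge\ln(1/g)+\ln(48/\beta)$. For the value (17) we have $g\to0$ and $\ln(1/g)=\ln L-\ln\ln L+o(1)$, so it holds for large $L$. ∎

When $W\ge2/\mu$, the example of Theorem 1 satisfies (A) with $\beta=1/3$ and weight bound $W/2$. The two theorems therefore determine the worst-case exponent to within $O(1/L)$.

It remains to ask whether most nodes of a tree can behave like $v$ at once. They cannot, because fractional splitting obeys a chain rule. Write $\mathrm{KL}$ for relative entropy in natural units.

**LEMMA 8.** *Let $\mathcal V$ be a set of nodes of positive weight, none an ancestor of another, and fix the tests above them. Suppose that adding $a$ instances changes the distribution at each node $v$ from $P_v$ to $Q_v$. Then, with the weights taken before the addition,*

$$\sum_{v\in\mathcal V}W_v\,d(P_v,Q_v)^2\le a/2.$$

**Proof:** Consider a node above $\mathcal V$, with distributions $P,Q$, missing set $M$ and branch ratios $\rho_c,\rho'_c$. For a branch $c$ with $\rho_c>0$, and with known set $K_c$, (2) gives

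$$\rho_c\,\mathrm{KL}(P_c\|Q_c)=\rho_c\sum_{M}P\ln\frac PQ+\sum_{K_c}P\ln\frac PQ-P(K_c)\ln\frac{\rho_c}{\rho'_c}.$$

All terms are finite, since insertions only enlarge supports. Summing over $c$,

$$\sum_c\rho_c\,\mathrm{KL}(P_c\|Q_c)=\mathrm{KL}(P\|Q)-(1-P(M))\,\mathrm{KL}(\rho\|\rho')\le\mathrm{KL}(P\|Q).$$

So the sum of $W_v\,\mathrm{KL}(P_v\|Q_v)$ over $\mathcal V$ is at most the corresponding quantity at the root. There $P/Q\le1+a/W_0$, so that quantity is at most $a$. Pinsker's inequality, $d^2\le\mathrm{KL}/2$ (Cover and Thomas, 2006), completes the proof. ∎

**THEOREM 3.** *Let $\mathcal V$ be as in Lemma 8, with the tests above it fixed during a stream that ends with $N$ instances in the training set. Suppose that each $v\in\mathcal V$ has weight at least $W(v)$ throughout and undergoes $r(v)$ $\Delta$-reversals. Then, for any missing rates,*

$$\sum_{v\in\mathcal V}W(v)\,r(v)\le\frac{N(1+\log N)^2}{\delta(\Delta)^2}.$$

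**Proof:** We use the dyadic argument of Rademacher and Menshov. Let $d_v(I)$ be the distance between the distributions at $v$ at the two ends of a time interval $I$. The dyadic intervals contained in the stream have at most $m=1+\lfloor\log N\rfloor$ different lengths. By Lemma 8,

$$\sum_{I\text{ dyadic}}\ \sum_{v\in\mathcal V}W(v)\,d_v(I)^2\le mN/2.$$

A reversal is a union of at most $2m$ non-overlapping dyadic intervals. By Lemma 1, the triangle inequality and the Cauchy–Schwarz inequality, these satisfy $\sum_Id_v(I)^2\ge\delta(\Delta)^2/(2m)$. Different reversals at one node use different intervals. Summing over reversals and nodes gives the result. ∎

## 5. Discussion

Theorem 1 rules out more than a particular formula. The countdown of Kalles and Morris at $v$ never decreases in the example, because nothing reaches $v$. Re-examining $v$ whenever one of its ancestors has grown by a fixed fraction does not help either. This is the safeguard of Bressan, Damay and Sozio (2023), who make no claim about fractional instances. The first reversal is complete when the root has grown by a fraction $O(R^{-\gamma})$ and no other node of the path has received an instance.

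The cause is the feedback between weights and ratios. If "missing" is treated as one more nominal value, as in the mushroom experiment of Kalles and Morris, there is no feedback and their analysis applies. Equation (2) has the form of Efron's (1967) redistribution rule for censored data. Here, however, the set that receives the redistributed weight may change freely from level to level, and the construction exploits this.

The results are asymptotic and the constants are poor. For $\mu=2^{-11}$, equation (7) gives only $\gamma=1/44$, and the margin at $v$ is very small, although it is independent of $N$ and $\mu$. With $\beta=1/3$, condition (8) requires $\mu$ to be below about $6\cdot10^{-6}$. For larger rates, Lemma 2 bounds the exponent by 1, and its true value remains open. The stream is adversarial, and we have run no experiments.

Our bounds count evaluations and changes of test. They do not include the cost of keeping the weights up to date. Theorem 3 shows that the necessary changes are few on average, but it does not say how to locate them quickly. Whether nearly optimal trees with fractional instances can be maintained in polylogarithmic time per arrival is left open.

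## 6. Conclusion

Postponed evaluation does not extend to fractional instances by counting the instances that reach a node. At any positive missing rate, instances that stop near the root can reverse a deep node polynomially often. Under assumption (A), and as the missing rate tends to zero, the exponent is $(\ln L-\ln\ln L+O(1))/L$, and a countdown that follows the weights of all ancestors attains it.

## References

Bressan, M., Damay, G., and Sozio, M. (2023). Fully-dynamic decision trees. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*. arXiv:2212.00778.

Bressan, M. and Sozio, M. (2024). Fully-dynamic approximate decision trees with worst-case update time guarantees. In *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2302.03994.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, second edition. Wiley.

Efron, B. (1967). The two sample problem with censored data. In *Proceedings of the 5th Berkeley Symposium on Mathematical Statistics and Probability*, volume 4, pages 831–853.

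Hara, S. and Yoshida, Y. (2023). Average sensitivity of decision tree learning. In *Proceedings of the 11th International Conference on Learning Representations*.

Josse, J., Chen, J.M., Prost, N., Scornet, E., and Varoquaux, G. (2019). On the consistency of supervised learning with missing values. arXiv:1902.06931.

Kalles, D. and Morris, T. (1996). Efficient incremental induction of decision trees. *Machine Learning*, 24:231–242.

Quinlan, J.R. (1989). Unknown attribute values in induction. In *Proceedings of the 6th International Workshop on Machine Learning*, pages 164–168.

Quinlan, J.R. (1993). *C4.5: Programs for Machine Learning*. Morgan Kaufmann, San Mateo, CA.

Utgoff, P.E. (1989). Incremental induction of decision trees. *Machine Learning*, 4(2):161–186.

Utgoff, P.E. (1994). An improved algorithm for incremental induction of decision trees. In *Proceedings of the 11th International Conference on Machine Learning*.

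Winter, A. (2016). Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. *Communications in Mathematical Physics*, 347:291–313.
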